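# The Limits of Reparameterization in Prefix-tuning: Optimal Estimation Rates for Long Prefixes

Claude

*Autonomous unpublished manuscript*

## Abstract

Prefix-tuning generates its keys and values from shared latent prompts, and Le et al. (2025) argued that this reparameterization makes the prompts easier to estimate. We determine how large the benefit can be. Let $L$ be the prefix length, $d$ the key dimension and $d'$ the latent dimension. A smooth reparameterization has minimax risk at least of order $n^{-1/(4L-2)}$. We show that the optimal rate over reparameterizations of Hölder regularity $s\ge1$ is instead $n^{-1/(2\kappa)}$, where
$$\kappa=(1+o(1))\,s\,\lceil\log_d L\rceil .$$
This holds as $d\to\infty$, when $d'$ and $\log L$ are $d^{o(1)}$ and $\log_dL$ tends to a non-integer or to infinity. The lower bound applies to every reparameterization of that regularity. The upper bound is attained by least squares, after an arbitrarily small perturbation of any smooth embedding of the keys. A bottleneck is necessary: if $d'=d$, every Lipschitz reparameterization has $\kappa\ge\lfloor (L-1)/2\rfloor$.

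## 1 Introduction

Large pre-trained transformers are often adapted by freezing their weights and training a few additional parameters. Prefix-tuning (Li & Liang, 2021) adds trainable keys and values to the attention layers. These vectors are usually produced from latent prompts by a small network, a step known as reparameterization.

Le et al. (2025) proposed a statistical explanation for this step. They treat a prefixed attention head as a mixture of experts (MoE), and study least squares when each key and its value are functions of one latent prompt. For the identity map and for one-layer networks, they report the rate $(\log n/n)^{1/4}$ for over-specified prompts.

These bounds concern two families of maps, and their constants depend on the true prefix. Since the map is chosen by the practitioner, it is natural to ask for the best rate that *any* reparameterization can guarantee uniformly over the true prefix. The theory of finite mixtures suggests the answer $n^{-1/(4L-2)}$ (Heinrich & Kahn, 2018), and no smooth map does better. We show that maps of finite regularity do far better, even when the prefix has many more tokens than the keys have coordinates.

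**Contribution.** **(i)** We prove that no reparameterization of regularity $s$ beats the rate $n^{-1/(2sr)}$ once $L\ge\lceil sr\rceil\binom{d+r}{r-1}$. **(ii)** We construct a reparameterization, independent of $n$, for which least squares nearly attains this rate. For small latent dimension, it handles prefixes of length almost $d^r$. **(iii)** Together these results identify the optimal exponent, which is a step function of $\log_dL$. For Lipschitz maps, the rate $n^{-1/4}$ can essentially be made uniform up to length $d^{2-\epsilon}$, and cannot be made uniform from length $3\binom{d+3}{2}$ onward. **(iv)** We show that without a bottleneck the exponent is at least linear in $L$.

**Organization.** Section 2 recalls the MoE model, and Section 3 explains why regularity matters. Section 4 states the results, and Section 5 discusses their scope. The appendices contain the proofs and the related work.

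**Notation.** We write $[n]=\{1,\dots,n\}$ and use multi-index notation. For $s\ge1$, the Hölder space $\mathcal C^s$ consists of maps whose derivatives of order $\lceil s\rceil-1$ exist and are Hölder continuous with exponent $s-\lceil s\rceil+1$. In particular, $\mathcal C^1$ is the space of Lipschitz maps. For a tensor, $\|\cdot\|_\infty$ is the largest absolute entry. Constants hidden in $\lesssim$ may depend on the model, the reparameterization and $(L,d,d',s,r,\gamma)$. They never depend on the sample size, the mixing measures or a scale parameter.

## 2 Background

### 2.1 Prefix-tuning as a mixture of experts

An output coordinate of an attention head is a softmax-gated MoE, to which a prefix adds constant experts (Le et al., 2024). For an input $x\in\mathbb R^{d_x}$, the $N$ frozen experts enter through
$$D_0(x)=\sum_{j=1}^N e^{x^\top A^0_jx+a^0_j},\qquad N_0(x)=\sum_{j=1}^N e^{x^\top A^0_jx+a^0_j}\,h_j(x),$$
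where the $h_j$ are continuous. A prefix token with key $p^K\in\mathbb R^d$ and value $p^V\in\mathbb R^d$ has score $x^\top Bp^K+b$ and output $Cp^V$. The matrices $B\in\mathbb R^{d_x\times d}$ and $C\in\mathbb R^{1\times d}$ are known, and $B$ has rank $d$.

### 2.2 Reparameterized prefixes

A reparameterization is a pair $\sigma=(\sigma_1,\sigma_2)$ of maps from the latent space $\Omega=[0,1]^{d'}$ to $\mathbb R^d$. It sets $p^K=\sigma_1(p)$ and $p^V=\sigma_2(p)$. Put $v=C\sigma_2$ and $w_j=e^{b_j}$. A prefix is then a mixing measure in
$$\mathcal G_L=\Big\{\sum_{j=1}^Lw_j\delta_{p_j}:\ w_j\in[0,1],\ p_j\in\Omega\Big\},$$
and its regression function is
$$f_G(x)=\frac{N_0(x)+\int e^{x^\top B\sigma_1(p)}\,v(p)\,dG(p)}{D_0(x)+\int e^{x^\top B\sigma_1(p)}\,dG(p)} .\tag{1}$$
Zero weights are allowed, so the true prefix may be shorter than the fitted one. Throughout, $\sigma$ is fixed and known.

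## 3 Motivation: Roughness as a resource

By equation (1), the head sees a prefix through Laplace transforms of its keys. If the prompts form a cluster of diameter $\delta$, their moments of order $r$ affect the output at size $\delta^r$. The estimation rate therefore depends on how many orders of moments two different prefixes can share.

Along a smooth curve of keys, the moments of order below $r$ reduce to $r$ numbers, up to an error $O(\delta^r)$. Two prefixes of length $L$ can match $2L-1$ such numbers, however large $d$ is. Yet $\mathbb R^d$ has on the order of $d^{r-1}$ moments of order below $r$. A key map that bends in many directions at every scale might make most of them informative. Moments of order about $\log_dL$ would then determine the prefix.

There are two difficulties. The map must work for every placement of the prompts, including adversarial ones. It must also work at infinitely many scales with only $d$ coordinates, so the scales interfere. We address the first difficulty with a tensor code, and the second by separating the scales through polynomial interpolation.

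## 4 Theoretical Analysis of the Optimal Reparameterization

**Setting.** We observe $n$ independent pairs satisfying $Y_i=f_{G_*}(X_i)+\varepsilon_i$, with $G_*\in\mathcal G_L$. The inputs have a law $\mu$ with compact support $\mathcal X$. The noise is standard Gaussian and independent of the inputs. The least squares estimator is
$$\widehat G_n\in\operatorname*{arg\,min}_{G\in\mathcal G_L}\ \sum_{i=1}^n\big(Y_i-f_G(X_i)\big)^2 .$$

**Loss.** We use the version of the 1-Wasserstein distance that allows unequal masses:
$$\mathcal W(G,G')=\sup\Big\{\int\varphi\,d(G-G'):\ \|\varphi\|_\infty\le1,\ \operatorname{Lip}(\varphi)\le1\Big\}.$$
The Voronoi bound of Le et al. (2025, Theorem 4.2) gives $\mathcal W=O_P((\log n/n)^{1/4})$ at a fixed truth. Define the minimax risk and its exponent by
$$\mathcal R_n(\sigma)=\inf_{\widetilde G_n}\sup_{G_*\in\mathcal G_L}\mathbb E\,\mathcal W(\widetilde G_n,G_*),\qquad \kappa(\sigma)=\inf\{\kappa>0:\ \mathcal R_n(\sigma)\lesssim n^{-1/(2\kappa)}\}.$$
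Smaller exponents are better. Our object of study is
$$\kappa^*_s=\inf_{\sigma\in\mathcal C^s}\kappa(\sigma).$$

**Assumption.** The upper bound needs one condition on the frozen model. An entire function $g$ has *exponential type* if $|g(\zeta)|\le c\,e^{c\|\zeta\|}$ for some $c$.

*(A) If $g_0,g_1,g_2$ are entire functions of exponential type on $\mathbb C^d$ and*
$$g_0(B^\top x)+g_1(B^\top x)D_0(x)+g_2(B^\top x)N_0(x)=0\quad\text{for }\mu\text{-almost every }x,$$
*then $g_1=g_2=0$.*

**Example.** Suppose that $\mathcal X$ has nonempty interior. Then (A) holds for an attention head with at least two input tokens, a query matrix of rank $d$, and nonzero key and value weights. It also holds if the quadratic forms $x^\top A_j^0x$ are nonzero and distinct, and the $h_j$ are affine and not all equal. Appendix A verifies both cases.

### 4.1 Lower bounds for all reparameterizations

We begin with a baseline, which follows from the usual moment-matching argument for mixtures.

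**Proposition 4.1.** *If $\sigma$ is $2L-1$ times continuously differentiable along some line segment in $\Omega$, then $\mathcal R_n(\sigma)\gtrsim n^{-1/(4L-2)}$.*

This covers linear maps and every fixed finite network with smooth or piecewise linear activations. The next theorem needs only Hölder regularity.

**Theorem 4.2.** *Let $s\ge1$ and let $r\ge1$ be an integer.*

*(a) If $L\ge\lceil sr\rceil\binom{d+r}{r-1}$, then every $\sigma\in\mathcal C^s$ satisfies $\mathcal R_n(\sigma)\gtrsim n^{-1/(2sr)}$. This remains true if all weights $w_j$ are known to equal one.*

*(b) If $d'\le d$ and $L>2\binom{d-d'+r}{r-1}$, then every Lipschitz $\sigma$ satisfies $\mathcal R_n(\sigma)\gtrsim n^{-1/(2r)}$. In particular, $\kappa_1^*\ge\lfloor (L-1)/2\rfloor$ when $d'=d$.*

Both results are proved in Appendix B.1. Part (a) covers prefixes without bias terms, as used in practice. Part (b) shows that a sublinear exponent requires fewer latent coordinates than key coordinates.

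### 4.2 A reparameterization that attains the bound

**Theorem 4.3.** *Let $s\ge1$, let $r\ge1$ be an integer, and let $0<\gamma\le1/5$. Suppose that*
$$d\ \ge\ 600\,r^2H^2L^{1/r},\qquad\text{where } H=\frac{d'}{\gamma}\log\frac{2Ld'}{\gamma}.\tag{2}$$
*Put $\kappa=(1+6\gamma)sr$, and let $\sigma_1^0$ be any smooth embedding of a neighborhood of $\Omega$ into $\mathbb R^d$. Then there are bi-Lipschitz maps $\sigma_1\in\mathcal C^s$, arbitrarily close to $\sigma_1^0$ in $\mathcal C^s$, with the following property. For every $\sigma_2\in\mathcal C^s$ and every frozen model satisfying (A),*
$$\mathcal W(G,G')^{\kappa}\lesssim\|f_G-f_{G'}\|_{L^2(\mu)}\qquad\text{for all }G,G'\in\mathcal G_L,\tag{3}$$
*and*
$$\sup_{G_*\in\mathcal G_L}\mathbb E\,\mathcal W(\widehat G_n,G_*)\lesssim(\log n/n)^{1/(2\kappa)}.\tag{4}$$

The proof is in Appendix B.2. It requires no separation between the prompts, no lower bound on their weights and no knowledge of the true length. Since $\sigma_1$ is bi-Lipschitz and $\sigma_2$ is Lipschitz, the same rate holds for the key-value pairs. The value map is otherwise arbitrary, so the gain comes from the geometry of the keys.

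### 4.3 The optimal exponent

The lower bound $sr$ begins near $L=d^{r-1}$, and the construction works until near $L=d^r$. The two therefore match.

**Theorem 4.4.** *Fix $s\ge1$. Consider a sequence of models satisfying (A), with $d\to\infty$, $d'=d^{o(1)}$ and $\log L=d^{o(1)}$. If $\log_dL$ tends to a positive non-integer or to infinity, then*
$$\kappa_s^*=(1+o(1))\,s\,\lceil\log_dL\rceil .$$

The proof is in Appendix B.3. The table shows the Lipschitz case for $L=d^{\tau+o(1)}$. Its $o(1)$ terms vanish as $d\to\infty$.

| Prefix length | Optimal rate over Lipschitz maps | Lower bound for smooth maps |
|---|---|---|
| $0<\tau<1$ | $n^{-1/2+o(1)}$ | $n^{-1/(4L-2)}$ |
| $1<\tau<2$ | $n^{-1/4+o(1)}$ | $n^{-1/(4L-2)}$ |
| $r-1<\tau<r$ | $n^{-1/(2r)+o(1)}$ | $n^{-1/(4L-2)}$ |

## 5 Discussion and Conclusion

The best reparameterization reduces the estimation exponent from at least $2L-1$ to about $s\lceil\log_dL\rceil$. Under condition (2), every smooth embedding has fast maps arbitrarily close to it, while all Lipschitz maps obey the same prediction bound $\sqrt{\log n/n}$. Prompt estimation rates thus depend on very fine features of the map, which calls for caution when they are used to explain predictive performance.

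Our results concern exponents as $n\to\infty$ in a fixed, well-specified model. We do not estimate the constants or the cost of computing $\widehat G_n$, and condition (2) requires dimensions far above those of current heads.

Two regimes remain open. For $d'\le d^{1/2-\epsilon}$ and $\log L=d^{o(1)}$, our bounds determine $\kappa_s^*$ only up to a factor $O(1/\epsilon)$, and for larger $d'$ the gap widens. We also have no matching construction when $d$ is fixed and $L\to\infty$.

---

# Supplement

Appendix A verifies assumption (A). Appendix B proves the results of Section 4, using three lemmas proved in Appendix C. Appendix D discusses related work.

## A Attention Heads Satisfy the Assumption

In both examples the left side of the identity in (A) is analytic in $x$. Since $\mathcal X$ has nonempty interior, the identity holds on all of $\mathbb R^{d_x}$.

**An attention head.** Let $x=(x_1,\dots,x_N)$ with $N\ge2$, and let $B^\top x=W_Q^\top x_1$. The frozen scores are $x_1^\top W_QW_K^\top x_j$ and the experts are $w_V^\top x_j$, where $W_K\ne0$ and $w_V\ne0$.

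Fix all tokens except $x_2$, in such a way that $u=W_KW_Q^\top x_1\ne0$. The identity says that $e^{u^\top x_2}(g_1+g_2\,w_V^\top x_2)$ is constant in $x_2$, where $g_1,g_2$ are evaluated at $W_Q^\top x_1$. An affine function that is a multiple of $e^{-u^\top x_2}$ must vanish. Hence $g_1=g_2=0$ on a dense subset of $\mathbb R^d$, and so everywhere.

**Distinct quadratic scores.** Restrict the identity to a line $x+tu$ for which the numbers $\alpha_j=u^\top A_j^0u$ are distinct and nonzero. It takes the form $\sum_{j=0}^N\phi_j(t)e^{\alpha_jt^2}=0$, where $\alpha_0=0$ and each $\phi_j$ has exponential type.

The function $\phi_j$ with the largest $\alpha_j$ then has Gaussian decay on $\mathbb R$. Its Fourier transform is analytic and, by the Paley–Wiener theorem, compactly supported. So this $\phi_j$ vanishes, and by induction they all do. Thus $g_1(B^\top x)+g_2(B^\top x)h_j(x)=0$ for all $x$ and $j$. Subtracting two of these identities with different $h_j$ gives $g_2=0$, and then $g_1=0$.

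## B Proofs

### B.1 Proofs of Proposition 4.1 and Theorem 4.2

**Reduction to two prefixes.** Put $F_x(p)=e^{x^\top B\sigma_1(p)}(1,v(p))\in\mathbb R^2$. Suppose that for every small $\delta>0$ there are $G,G'\in\mathcal G_L$ with
$$\mathcal W(G,G')\gtrsim\delta,\qquad \sup_{x\in\mathcal X}\Big\|\int F_x\,d(G-G')\Big\|\lesssim\delta^\kappa.\tag{5}$$
The numerators in (1) are bounded and the denominators are bounded away from zero. Hence $\|f_G-f_{G'}\|_{L^2(\mu)}\lesssim\delta^\kappa$.

For $\delta=n^{-1/(2\kappa)}$, the two sample laws have divergence $\mathrm{KL}=\frac n2\|f_G-f_{G'}\|^2_{L^2(\mu)}\lesssim1$. Le Cam's two-point bound gives
$$\mathcal R_n(\sigma)\ge\tfrac14\mathcal W(G,G')\,e^{-\mathrm{KL}}\gtrsim n^{-1/(2\kappa)}.$$
It remains to establish (5) in each case.

**Proposition 4.1.** Let the segment start at $p_0$ and have unit direction $u$. Take $G$ and $G'$ to be the positive and negative parts of
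$$4^{-L}\sum_{i=0}^{2L-1}(-1)^i\binom{2L-1}{i}\,\delta_{p_0+i\delta u}.$$
Each has $L$ atoms. The test function $(\delta-\|p-p_0\|)_+$ gives $\mathcal W\ge4^{-L}\delta$. The integral of $F_x$ is a finite difference of order $2L-1$, so it is $O(\delta^{2L-1})$ uniformly on $\mathcal X$. ∎

**Theorem 4.2(a).** Write $(\sigma_1,v)(te_1)=P(t)+R(t)\in\mathbb R^{d+1}$, where $P$ is the Taylor polynomial at $0$ of degree $\lceil s\rceil-1$. Then $R$ is continuous and $\|R(t)\|\lesssim t^s$.

The vector $F_x(te_1)$ is a smooth function of $P(t)+R(t)$. Expand it in $R$ to degree $r-1$. The coefficients are smooth in $t$, and we expand them to degree $\lceil sr\rceil-1$. Uniformly for $x\in\mathcal X$ and $t\in[0,\delta]$, this gives
$$F_x(te_1)=\sum_{0\le a<\lceil sr\rceil}\ \sum_{|\alpha|<r}c_{a,\alpha}(x)\,t^aR(t)^\alpha+O(\delta^{sr}).\tag{6}$$
The sum has $\lceil sr\rceil\binom{d+r}{r-1}\le L$ terms, one of which is constant in $t$.

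For a unit vector $u\in\mathbb R^L$, define
$$t_j(u)=\frac{3j+u_j}{3L+1}\,\delta,\qquad G_u=\sum_{j=1}^L\delta_{t_j(u)e_1}.$$
The integrals of $t^aR(t)^\alpha$ against $G_u$, for $(a,\alpha)\ne(0,0)$, give at most $L-1$ continuous functions on the sphere $S^{L-1}$. By the Borsuk–Ulam theorem, they all agree at some pair $u,-u$. The total masses agree as well. So (6) gives the second part of (5), with $\kappa=sr$, for $G_u$ and $G_{-u}$.

Some coordinate satisfies $|u_j|\ge L^{-1/2}$. The atom $t_j(u)e_1$ is then at distance at least $\delta/((3L+1)\sqrt L)$ from the support of $G_{-u}$. Testing with $\min\{1,\operatorname{dist}(\cdot,\operatorname{supp}G_{-u})\}$ gives $\mathcal W\gtrsim\delta$. ∎

**Theorem 4.2(b).** We use Theorem B of Dybowski & Górka (2024): *every continuous map $[0,1]^{d'}\to\mathbb R^{d'-1}$ is constant on some connected set that meets two opposite faces of the cube.*

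Apply it to the first $d'-1$ coordinates of $\sigma_1$ on $[0,\delta]^{d'}$. On the resulting connected set, some latent coordinate takes every value in $[0,\delta]$. The set therefore contains points $p_1,\dots,p_L$ at mutual distance at least $\delta/L$.

The vectors $\theta_j=\sigma_1(p_j)-\sigma_1(p_1)$ have norm $O(\delta)$ and are supported on the last $d-d'+1$ coordinates. Hence the linear system
$$\sum_ja_j\theta_j^\alpha=0,\qquad\sum_ja_j\theta_j^\alpha\,v(p_j)=0\qquad(|\alpha|<r)$$
has at most $2\binom{d-d'+r}{r-1}<L$ nontrivial equations. It has a solution with $\max_j|a_j|=1$.

Let $G,G'$ be the positive and negative parts of $\sum_ja_j\delta_{p_j}$. Expanding $e^{x^\top B\theta_j}$ to degree $r-1$ gives the second part of (5) with $\kappa=r$. Testing with $\pm(\delta/L-\|p-p_j\|)_+$, for an index with $|a_j|=1$, gives $\mathcal W\ge\delta/L$. ∎

### B.2 Proof of Theorem 4.3

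We need three lemmas. The first two show that the regression function controls integrals of smooth functions of the keys.

**Lemma B.1.** *Let $Q\subset\mathbb R^e$ be a closed cube, let $M\ge1$, and put $\mathcal I=\{0,\dots,M-1\}^e$. For every signed measure $\nu$ on $Q$ with at most $M$ atoms, and every smooth $g$,*
$$\Big|\int g\,d\nu\Big|\le c(Q,M)\ \max_{\alpha\in\mathcal I}\|\partial^\alpha g\|_{L^\infty(Q)}\ \max_{\alpha\in\mathcal I}\Big|\int\theta^\alpha d\nu(\theta)\Big| .$$

**Lemma B.2.** *Assume (A), and fix a continuous $\sigma$ and a smooth $g:\mathbb R^d\to\mathbb R$. Then, for all $G,G'\in\mathcal G_L$,*
$$\Big|\int g(\sigma_1(p))\,d(G-G')(p)\Big|\lesssim\|f_G-f_{G'}\|_{L^2(\mu)}.$$

The third lemma supplies the tensor code. Its dimension does not grow with the index set, and its conditioning loses only a small power of the size of that set.

**Lemma B.3.** *Let $r,m,M$ be positive integers, and put $I=\lfloor\log_2M\rfloor+1$. Suppose that*
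$$\beta\ge2I,\qquad m\ge8r\beta,\qquad m^r\ge M\beta.$$
*There is $c=c(r,m,M,\beta)>0$ with the following property. For every nonempty finite set $Z$, there are vectors $y_i(z)\in[-1,1]^{2m}$, for $i\in[r]$ and $z\in Z$, such that*
$$\Big\|\sum_{z\in Z}a_z\,y_1(z)\otimes\cdots\otimes y_r(z)\Big\|_\infty\ge c\,|Z|^{-2I/\beta}\,\|a\|_\infty$$
*for every $a\in\mathbb R^Z$ with at most $M$ nonzero entries.*

**Step 1 - Parameters.** Put $M=2L$ and $I=\lfloor\log_2M\rfloor+1$, and set
$$\beta=\frac{2Id'}{\gamma},\qquad m=\big\lceil\max\{8r\beta,\ (M\beta)^{1/r}\}\big\rceil .$$
Let $J$ be the least integer such that $\Lambda:=(1+\gamma)^J\ge Md'/\gamma$. Then $\beta\le6H$, $J(d'+1)\le6H$ and $m\le49rHL^{1/r}$. Condition (2) therefore gives
$$d'+2m\,r\,J(d'+1)\le d.\tag{7}$$
We use the scales $\lambda_k=2^{-(1+\gamma)^k}$, for $k\ge0$. They satisfy
$$\lambda_{k+1}=\lambda_k^{1+\gamma},\qquad\lambda_{k+J}=\lambda_k^\Lambda,\qquad\sum_k\lambda_k^\gamma<\infty.$$

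**Step 2 - The key map.** For a color $c\in\{0,\dots,d'\}$ and $z\in\mathbb Z^{d'}$, consider the open cube
$$Q_{c,z}=z+\frac{c}{d'+1}(1,\dots,1)+(0,1)^{d'}.$$
Cubes of one color are disjoint. Every point lies in some cube, because each of its $d'$ coordinates rules out at most one color.

Let $\phi_{c,z}$ be translates of one smooth function, positive on $Q_{c,z}$ and zero elsewhere. Set
$$\psi_{c,z}=\phi_{c,z}\Big/\Big(\sum_{c',z'}\phi_{c',z'}^r\Big)^{1/r}.$$
The denominator is smooth, positive and periodic. So the derivatives of $\psi_{c,z}$ of each fixed order are bounded uniformly in $c,z$, and $\sum_{c,z}\psi_{c,z}^r=1$.

Let $Z_{k,c}$ be the set of $z$ for which $\lambda_kQ_{c,z}$ meets $\Omega$. We have $|Z_{k,c}|\le(2/\lambda_k)^{d'}$, and hence
$$|Z_{k,c}|^{2I/\beta}\lesssim\lambda_k^{-\gamma}.\tag{8}$$
Take vectors $y_{k,c,i}(z)$ from Lemma B.3 for this set. Define
$$g_{k,c,i}(p)=\lambda_k^{s+\gamma}\sum_{z\in Z_{k,c}}\psi_{c,z}(p/\lambda_k)\,y_{k,c,i}(z),\qquad \xi_{j,c,i}=\sum_{k\equiv j\ (\mathrm{mod}\ J)}g_{k,c,i},$$
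for $0\le j<J$, $0\le c\le d'$ and $i\in[r]$. For each fixed multi-index $\alpha$,
$$\|\partial^\alpha g_{k,c,i}\|_\infty\lesssim\lambda_k^{s+\gamma-|\alpha|}.\tag{9}$$
Interpolating between the orders $\lceil s\rceil-1$ and $\lceil s\rceil$ gives $\|g_{k,c,i}\|_{\mathcal C^s}\lesssim\lambda_k^\gamma$. The series thus converge in $\mathcal C^s$. By (7), we can stack the blocks $\xi_{j,c,i}$ and pad with zeros to obtain $\xi\in\mathcal C^s(\Omega;\mathbb R^{d-d'})$.

An open cube is contractible, so near $\Omega$ the normal bundle of $\sigma_1^0$ has a smooth frame $E(p)\in\mathbb R^{d\times(d-d')}$. The map $(p,y)\mapsto\sigma_1^0(p)+E(p)y$ is a diffeomorphism on a neighborhood of $\Omega\times\{0\}$. For a small fixed $t>0$, put
$$\sigma_1=\sigma_1^0+tE\xi .$$
This map tends to $\sigma_1^0$ in $\mathcal C^s$ as $t\to0$. Inverting the diffeomorphism, dividing $y$ by $t$ and multiplying by a cutoff gives a smooth, compactly supported map $\Gamma$ with
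$$\Gamma(\sigma_1(p))=(p,\xi(p))\qquad(p\in\Omega).\tag{10}$$
In particular, $\sigma_1$ is bi-Lipschitz.

**Step 3 - Recovering one scale.** Let $\nu=G-G'$, and let $0<\Delta\le2^{-\kappa}$ satisfy $\|f_G-f_{G'}\|_{L^2(\mu)}\le\Delta$. Since $\mathcal W\le2L$, inequality (3) follows once we prove $\mathcal W(G,G')\lesssim\Delta^{1/\kappa}$.

By (10), each monomial $p^\alpha\xi(p)^\omega$ is a smooth function of the key. By Lemma B.2, its integral against $\nu$ is $O(\Delta)$. Now apply Lemma B.1 to the measure $\xi^\omega\nu$ on $\Omega$. For all smooth $g$ and all $|\omega|\le r$, we obtain
$$\Big|\int g\,\xi^\omega\,d\nu\Big|\lesssim\Delta\max_{|\alpha|\le Md'}\|\partial^\alpha g\|_{L^\infty(\Omega)},\tag{11}$$
with a constant independent of $g$.

Put $\pi_{k,c,z}(p)=\psi_{c,z}(p/\lambda_k)^r$ and $a_{k,c,z}=\int\pi_{k,c,z}\,d\nu$. For fixed $k$ and $c$, at most $M$ of these coefficients are nonzero. We claim that
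$$|a_{k,c,z}|\lesssim\max\big\{\Delta^{1-\gamma},\ \Delta\,\lambda_k^{-r(s+\gamma)-2\gamma}\big\}.\tag{12}$$

*Case 1: $\lambda_k^\Lambda>\Delta$.* Use (11) with $\omega=0$ and $g=\pi_{k,c,z}$. Since $Md'\le\gamma\Lambda$, we get $|a_{k,c,z}|\lesssim\Delta\lambda_k^{-Md'}\le\Delta^{1-\gamma}$.

*Case 2: $\lambda_k^\Lambda\le\Delta$.* Let $j\equiv k\pmod J$, and write
$$\xi_{j,c,i}=\xi_i^{<}+g_{k,c,i}+\xi_i^{>}.$$
Here $\xi_i^<$ collects the terms of index at most $k-J$, and $\xi_i^>$ collects those of index at least $k+J$. By (9) and the summability of $\lambda_k^\gamma$,
$$\|\xi_i^>\|_\infty\lesssim\lambda_{k+J}\le\Delta,\qquad\|\partial^\alpha\xi_i^<\|_\infty\lesssim\lambda_k^{-|\alpha|/\Lambda}.$$

Each entry of $\bigotimes_{i}(\xi_{j,c,i}-\xi_i^<)$ is a sum of $2^r$ terms $\pm g\,\xi^\omega$. In each term, $|\omega|\le r$ and $g$ is a product of at most $r$ coordinates of the smooth maps $\xi_i^<$. By the Leibniz rule, the derivatives of $g$ of order at most $Md'$ are $O(\lambda_k^{-Md'/\Lambda})=O(\lambda_k^{-\gamma})$. So (11) bounds the integral of every entry by $O(\Delta\lambda_k^{-\gamma})$.

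All the factors are uniformly bounded, so removing the terms $\xi_i^>$ changes each integral by $O(\Delta)$. Therefore
$$\Big\|\int\bigotimes_{i=1}^rg_{k,c,i}\,d\nu\Big\|_\infty\lesssim\Delta\lambda_k^{-\gamma}.$$
Cubes of color $c$ are disjoint, so the tensor on the left equals
$$\lambda_k^{r(s+\gamma)}\sum_{z\in Z_{k,c}}a_{k,c,z}\bigotimes_{i=1}^ry_{k,c,i}(z).$$
Lemma B.3 and (8) now give (12).

**Step 4 - Summing the scales.** For $z\in Z_{k,c}$, choose a point $p_{k,c,z}\in\Omega\cap\lambda_kQ_{c,z}$. For a Lipschitz function $\varphi$ on $\Omega$, define
$$P_k\varphi=\sum_{c,z}\varphi(p_{k,c,z})\,\pi_{k,c,z}.$$
The $\pi_{k,c,z}$ form a partition of unity on $\Omega$. Hence $\|\varphi-P_k\varphi\|_\infty\le\sqrt{d'}\,\lambda_k\operatorname{Lip}(\varphi)$, and
$$\nabla P_k\varphi(p)=\sum_{c,z}\big(\varphi(p_{k,c,z})-\varphi(p)\big)\nabla\pi_{k,c,z}(p).$$
This sum has at most $d'+1$ nonzero terms, each of size $O(\operatorname{Lip}(\varphi))$. So $\operatorname{Lip}(P_k\varphi)\lesssim\operatorname{Lip}(\varphi)$.

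Let $\varphi_0$ be a test function in the definition of $\mathcal W$, and set $\varphi_{k+1}=\varphi_k-P_k\varphi_k$. For some constant $C_1\ge2$, induction gives
$$\operatorname{Lip}(\varphi_k)\le C_1^k,\qquad\|\varphi_{k+1}\|_\infty\le C_1^{k+1}\lambda_k.$$
Since $\lambda_{k-1}\le\lambda_k^{1-\gamma}$ and $\lambda_0=1/2$, it follows that $\|\varphi_k\|_\infty\le2C_1^k\lambda_k^{1-\gamma}$ for all $k\ge0$. Put $\kappa_0=r(s+\gamma)+3\gamma$. At most $M(d'+1)$ coefficients are nonzero at each scale, so (12) yields
$$\Big|\int P_k\varphi_k\,d\nu\Big|\lesssim C_1^k\max\{\Delta^{1-\gamma},\ \Delta\lambda_k^{1-\kappa_0}\}.\tag{13}$$

Note that $1+4\gamma\le\kappa_0\le(1+4\gamma)sr$. Let $\eta=\Delta^{1/\kappa_0}\le1/2$, and let $K$ be the largest index with $\lambda_K\ge\eta$. For $k\le K$, both entries of the maximum in (13) are at most $\eta$. For the first entry, this uses $(1-\gamma)(1+4\gamma)\ge1$. Moreover, $\lambda_K=\lambda_{K+1}^{1/(1+\gamma)}<\eta^{1/(1+\gamma)}$.

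The decomposition $\varphi_0=\sum_{k\le K}P_k\varphi_k+\varphi_{K+1}$ now gives
$$\mathcal W(G,G')\lesssim C_1^K\,\Delta^{1/((1+\gamma)\kappa_0)}.$$
Because $(1+\gamma)^K\le\log_2(1/\eta)$, the factor $C_1^K$ is at most a fixed power of $\log_2(1/\Delta)$. It is absorbed by the strict inequality
$$(1+\gamma)\kappa_0\le(1+\gamma)(1+4\gamma)sr<(1+6\gamma)sr=\kappa.$$
This proves (3).

**Step 5 - Least squares.** We use the following consequence of Schmidt-Hieber (2020, Lemma 4). Suppose that the true regression function lies in a uniformly bounded class, and that this class has a $1/n$-cover of size $\mathcal N\ge3$ in the supremum norm. Then least squares has expected squared $L^2(\mu)$ error $O(\log\mathcal N/n)$.

The map $(w_j,p_j)_{j\le L}\mapsto f_G$ is Lipschitz from a fixed cube into the bounded functions on $\mathcal X$. Hence we may take $\log\mathcal N\lesssim\log n$, which gives
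$$\sup_{G_*\in\mathcal G_L}\mathbb E\,\|f_{\widehat G_n}-f_{G_*}\|^2_{L^2(\mu)}\lesssim\log n/n.$$
Inequality (3) and Jensen's inequality give (4). ∎

### B.3 Proof of Theorem 4.4

Fix $\gamma\in(0,1/5]$, and put $r_\pm=\lceil(1\pm\gamma)\log_dL\rceil$.

We have $L^{1/r_+}\le d^{1/(1+\gamma)}$ and $600\,r_+^2H^2=d^{o(1)}$. So (2) holds with $r=r_+$ for all large $d$.

For the lower bound, note that $L\to\infty$ and $\lceil sr_-\rceil=L^{o(1)}$. Also
$$\binom{d+r_-}{r_--1}\le(d+2)^{r_--1}\le L^{1-\gamma+o(1)}.$$
So Theorem 4.2(a) applies with $r=r_-$ for all large $d$. The two theorems give
$$s\,r_-\le\kappa_s^*\le(1+6\gamma)\,s\,r_+ .$$

If $\log_dL$ tends to a non-integer and $\gamma$ is small enough, then eventually $r_-=r_+=\lceil\log_dL\rceil$. If it tends to infinity, then $r_\pm/\lceil\log_dL\rceil\to1\pm\gamma$. Letting $\gamma\to0$ completes the proof. ∎

## C Additional Proofs

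### C.1 Proof of Lemma B.1

Add atoms of mass zero, if necessary, so that there are exactly $M$. In each variable, apply Newton interpolation at the $M$ corresponding coordinates of the atoms, allowing repeated nodes. The tensor product of these operators gives a polynomial that agrees with $g$ at every atom and has degree below $M$ in each variable.

Its coefficients in the Newton basis are mixed divided differences. By the Hermite–Genocchi formula, they are at most $\max_{\alpha\in\mathcal I}\|\partial^\alpha g\|_{L^\infty(Q)}$ in absolute value. The Newton basis polynomials have monomial coefficients bounded in terms of $Q$ and $M$. Integrating the polynomial against $\nu$ proves the lemma. ∎

### C.2 Proof of Lemma B.2

Let $\nu_0$ and $\nu_1$ be the images under $\sigma_1$ of $G-G'$ and $v\cdot(G-G')$. Both have at most $2L$ atoms in a fixed cube. Put
$$\rho=\max_{i\in\{0,1\}}\ \max_{\alpha\in\{0,\dots,2L-1\}^d}\Big|\int\theta^\alpha d\nu_i(\theta)\Big|.$$
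By Lemma B.1, it suffices to prove $\rho\lesssim\|f_G-f_{G'}\|_{L^2(\mu)}$.

Suppose instead that $\rho>0$ and $\|f_G-f_{G'}\|_{L^2(\mu)}/\rho\to0$ along a sequence of pairs. For $\zeta\in\mathbb C^d$ and $i\in\{0,1\}$, define
$$U_i(\zeta)=\frac1\rho\int e^{\zeta^\top\theta}d\nu_i(\theta),\qquad S_i(\zeta)=\int e^{\zeta^\top\sigma_1(p)}v(p)^i\,dG'(p).$$
All four functions are bounded by $c\,e^{c\|\zeta\|}$, with one constant $c$ along the whole sequence. For $U_i$, this follows from Lemma B.1 applied to the real and imaginary parts of the exponential.

By Montel's theorem, a subsequence converges locally uniformly to entire functions $\bar U_i,\bar S_i$ of exponential type. By the definition of $\rho$, one of finitely many derivatives of $U_0,U_1$ at the origin has modulus one. Hence $\bar U_0$ and $\bar U_1$ are not both zero.

Let $D_G$ denote the denominator in (1), which is uniformly bounded on $\mathcal X$. With $U_i,S_i$ evaluated at $B^\top x$,
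$$D_GD_{G'}\,\frac{f_G-f_{G'}}{\rho}=U_1(D_0+S_0)-U_0(N_0+S_1).$$
The left side tends to zero in $L^2(\mu)$. Therefore
$$(\bar U_1\bar S_0-\bar U_0\bar S_1)+\bar U_1D_0-\bar U_0N_0=0\qquad\mu\text{-almost everywhere}.$$
Assumption (A) gives $\bar U_0=\bar U_1=0$, a contradiction. ∎

### C.3 Proof of Lemma B.3

In this proof, constants depend only on $(r,m,M,\beta)$. Draw all entries of all vectors $y_i(z)$ independently and uniformly from $[-1,1]$. Write
$$T'_z=y_1(z)\otimes\cdots\otimes y_{r-1}(z),\qquad T_z=T'_z\otimes y_r(z),$$
with $T_z'=1$ if $r=1$. Let $q\ge2$ be an integer, to be chosen below.

We use the following case of Anari et al. (2018, Lemma 6). *If $y_1,\dots,y_\ell$ are independent and uniform on $[-1,1]^{2m}$, and $V$ is a subspace of dimension at most $m^\ell$, then for every $t>0$,*
$$\mathbb P\big(\operatorname{dist}(y_1\otimes\cdots\otimes y_\ell,V)<(t/\sqrt{2m})^\ell\big)\le(2m)^\ell\,t^m.$$
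Taking $\ell=r-1$, we find that every subspace $V$ with $\dim V<m^{r-1}$ satisfies
$$\mathbb P\big(\operatorname{dist}(T'_z,V)<q^{-1/2}\big)\lesssim q^{-m/(2r)}\le q^{-4\beta}.\tag{14}$$
For $r=1$ we have $V=\{0\}$, and this probability is zero.

**Step 1 - One integer vector.** Call $b\in\mathbb Z^Z$ *admissible of size $u$*, for $1\le u\le M$, if:

- it has exactly $u$ nonzero entries;
- all its entries have modulus at most $q^I$;
- at least $u/2$ of its entries have modulus at least $q$.

We claim that every such $b$ satisfies
$$\mathbb P\Big(\Big\|\sum_zb_zT_z\Big\|_\infty\le2M\Big)\lesssim q^{-\beta u}.\tag{15}$$

Put $k=\min\{\lceil u/4\rceil,m^{r-1}\}$. Scan the indices with $|b_z|\ge q$ in a fixed order. Accept $z$ if $T'_z$ is at distance at least $q^{-1/2}$ from the span of the tensors already accepted, and stop after $k$ acceptances.

If the scan ends with fewer than $k$ acceptances, it has rejected more than $u/4$ indices. By (14), each rejection has conditional probability $O(q^{-4\beta})$. There are at most $2^M$ possible sets of rejected indices. So the scan fails with probability $O(q^{-\beta u})$.

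Suppose that it succeeds. Condition on all the $T'_z$, and on $y_r(z)$ for every index that was not accepted. For $l\in[2m]$, the $l$-th slice of $\sum_zb_zT_z$ is $\sum_zb_z\,y_r(z)^{(l)}\,T'_z$. This is an affine image of a uniform vector in $[-1,1]^k$.

By Gram–Schmidt, the affine map multiplies $k$-dimensional volume by at least $(q\cdot q^{-1/2})^k$. The slice therefore lies in the cube $\{\|\cdot\|_\infty\le2M\}$ with probability $O(q^{-k/2})$. The $2m$ slices are conditionally independent, so they all do so with probability $O(q^{-km})$. Since
$$km\ge\min\{um/4,\ m^r\}\ge\beta u,$$
this proves (15).

**Step 2 - All integer vectors.** There are at most $(2|Z|q^I)^u$ admissible vectors of size $u$, and $I\le\beta/2$. The probability that the event in (15) occurs for some admissible vector is thus at most a constant times
$$\sum_{u=1}^M\big(2|Z|\,q^{-\beta/2}\big)^u.$$
The resulting bound is below one for $q=\lceil C_2|Z|^{2/\beta}\rceil$, with a large enough constant $C_2$. Fix a realization in which $\|\sum_zb_zT_z\|_\infty>2M$ for every admissible $b$.

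**Step 3 - Real vectors.** Let $a$ have at most $M$ nonzero entries, normalized so that $\|a\|_\infty=1$. Put $u_i=|\{z:|a_z|\ge q^{-i}\}|$. Since
$$1\le u_0\le\dots\le u_I\le M<2^I,$$
some $i<I$ satisfies $u_{i+1}\le2u_i$.

Round each entry of $q^{i+1}a$ toward zero, and call the result $b$. It has $u_{i+1}$ nonzero entries, all of modulus at most $q^I$, and $u_i$ of them have modulus at least $q$. So $b$ is admissible.

Rounding changes at most $M$ entries, each by less than one, and $\|T_z\|_\infty\le1$. Hence
$$q^{i+1}\Big\|\sum_za_zT_z\Big\|_\infty\ge2M-M\ge1.$$
It follows that $\|\sum_za_zT_z\|_\infty\ge q^{-I}\gtrsim|Z|^{-2I/\beta}$. ∎

## D Related Work

**Prompt and expert estimation.** The model and the shared structure $(\sigma_1,\sigma_2)$ are from Le et al. (2025). Related rates are known for softmax-gated experts (Nguyen et al., 2024), zero-initialized attention (Diep et al., 2025) and Bayesian MoE models (Bariletto et al., 2026). Their upper bounds hold at a fixed truth for a given differentiable parameterization. Our bounds are uniform, and we optimize over the parameterization.

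**Finite mixtures.** The exponent $2L-1$ is due to Heinrich & Kahn (2018); see also Wu & Yang (2020). Proposition 4.1 adapts their lower-bound argument. Doss et al. (2023) show that the same exponent governs Gaussian location mixtures in higher dimension, and D. Le et al. (2026) refine the local rates. These works use smooth kernels on full-dimensional parameter sets, where the atoms can line up along a segment. The map of Theorem 4.3 restricts the keys to a set on which this obstruction does not occur.

**Stable embeddings.** The idea that non-smooth features can separate multisets more stably than smooth ones appears in Davidson & Dym (2025), for stability in expectation over random features. Hunt & Kaloshin (1999) obtain Hölder inverses for generic linear projections of finite-dimensional sets, and Pegoraro (2026) studies inverse bounds for kernel mean embeddings. Our case $r=1$ is close in spirit to these linear embeddings. The main contribution here is the range $L>d$, where the integrals of $d$ continuous features cannot even be injective and their products are needed. Colored covers and residue classes of scales come from the embedding theorem of Assouad (1983). Wagstaff et al. (2022) use the Borsuk–Ulam theorem to obtain lower bounds for sum pooling.

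**Smoothed tensor decomposition.** Anderson et al. (2014), Bhaskara et al. (2014) and Anari et al. (2018) show that tensors of bounded order identify polynomially many generic or randomly perturbed components. We use the last paper's estimate for one tensor and one subspace. Lemma B.3 extends it to all sparse combinations from an arbitrarily large family in a fixed dimension, and this extension is what gives a guarantee for every prefix.
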